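# On Sequential Decoding of Error-Correcting Output Codes: Near-Optimal Error Bounds from Few Classifier Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Klautau, Jevtić and Orlitsky (2003) bounded the multiclass error of an error-correcting output code (ECOC) by a linear function of the average binary distance. Their nearest-neighbor decoder reads every binary classifier, and there may be exponentially many. We improve both the bound and the number of classifiers read. For every ECOC matrix, we give a randomized decoder that comes within a factor $1+\eta$ of the best possible ratio between multiclass and binary error. For fixed $\eta$, it evaluates only $O(c\log(2+K/c))$ classifiers in expectation, where $K$ is the number of classes and $2/c$ is the relative distance of the matrix. We show that this order cannot be reduced in general. With at most an extra factor $O(\log c)$ in evaluations, the original bound holds with no loss at all. For $\alpha$ vs. $\alpha$ matrices with $2\le\alpha\le K/4$, the bound is essentially halved using $O((K/\alpha)\log\alpha)$ evaluations.

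**Keywords:** Error-correcting output codes, multiclass error bounds, elimination decoding, query complexity

## 1. Introduction

An ECOC assigns a codeword to each of $K$ classes and trains one binary classifier per coordinate (Dietterich and Bakiri, 1995). Guruswami and Sahai (1999) and Allwein et al. (2000) showed that accurate binary classifiers then yield an accurate multiclass classifier. Klautau et al. (2003, Theorem 2) sharpened these bounds, most notably for matrices with many zero entries. Later guarantees restrict the dependence among the binary errors (Nguyen et al., 2021) or change the binary problems (Beygelzimer et al., 2005, 2009). In particular, error-correcting tournaments obtain a constant regret ratio from $O(\log K)$ evaluations, but their classifiers are trained in stages on filtered data. Here the matrix and the classifiers are given, and the errors are arbitrary.

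The bound of Klautau et al. concerns a decoder that evaluates all classifiers. For the all-pairs matrix, *elimination* decoding (Kreßel, 1999, Platt et al., 2000) needs only $K-1$ of them. For general matrices, Park and Fürnkranz (2009) stop the nearest-neighbor computation once its outcome is settled, and report substantial savings in experiments. We will see, however, that in the worst case a deterministic decoder needs about as many evaluations as there are columns separating two classes.

The closest theoretical work is in active learning, with rows as hypotheses and evaluations as label queries. Price and Zhou (2023) tolerate adversarial errors with a number of queries within a logarithmic factor of optimal. Their hypotheses have no zero entries, and their guarantee loses constant factors in the noise level and allows a fixed probability of failure. Jia et al. (2024) allow zero entries but assume that the non-zero ones are never contradicted.

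We show that few evaluations suffice for every matrix, even for a bound stronger than that of Klautau et al. The main result, Theorem 6, has two parts. The first approaches the best error ratio available to *any* decoder of the binary decisions, including decoders that read all of them. The second attains the ratio of Klautau et al. exactly. For a Hadamard matrix, for example, the ratio drops from about 4 to about 3, while the number of evaluations drops from $K-1$ to $O(\log K)$.

Section 2 fixes the notation and recalls the known bounds. The new bounds are proved in Section 3, and lower bounds on the number of evaluations in Section 4. Section 5 concludes.

## 2. Background on ECOC

Let $\mathbf M\in\{-1,0,1\}^{K\times B}$ be an ECOC matrix with $K\ge2$. On an instance, the classifiers return scores $\mathbf f\in\mathbb R^B$ or hard decisions $\mathbf h\in\{-1,1\}^B$. Given a distance $d$ between score vectors and rows, let $d_1$ and $d_2$ be the infima over $\mathbf f$ of the distance to the nearest and to the second nearest row. On a set of examples, let $\overline\varepsilon_K$ be the multiclass error rate and $\overline D$ the average distance to the correct row. Theorem 2 of Klautau et al. (2003) states that nearest-neighbor decoding satisfies

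$$\overline\varepsilon_K\le\frac{\overline D-d_1}{d_2-d_1}.\tag{1}$$

We work with hard decisions until Section 3.5. Column $b$ *contradicts* class $k$ if $h_b\mathbf M(k,b)=-1$, and $e_k=e_k(\mathbf h)$ is the number of such columns. A column *separates* two classes if their entries in it are $+1$ and $-1$. Let $\rho_1$ be the smallest number of columns separating two distinct classes, and assume $\rho_1\ge1$. A separating column contradicts one of the two classes, so

$$e_j+e_k\ge\rho_1\qquad(j\ne k).\tag{2}$$

Let $B_1$ be the largest number of non-zero entries in a row, and let $\overline e$ be the average of $e_y$ over the examples, where $y$ is the correct label. Then $\overline e\le B_1\overline\varepsilon_b$, where $\overline\varepsilon_b$ is the binary error rate on non-zero entries. If all rows have $B_1$ non-zero entries, this is an equality, and Klautau et al. deduce for Hamming decoding that

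$$\overline\varepsilon_K\le\frac{\overline e}{\lceil\rho_1/2\rceil}.\tag{3}$$

For other matrices, their Lemma 4 has an additional non-negative term in the numerator.

A *sequential decoder* evaluates classifiers one at a time and then outputs a class. Its choices may depend on $\mathbf M$, on the outputs seen so far and on random bits, but it has no other knowledge of the data. Its *cost* is the maximum over $\mathbf h$ of the expected number of evaluations. We write $\mathrm{err}(y,\mathbf h)$ for the probability that its output differs from $y$, and $\overline\varepsilon_K$ for the average of this probability over the examples. Costs will be expressed through

$$c\stackrel{\rm def}{=}\frac{2B_1}{\rho_1}\ge2\qquad\text{and}\qquad Q\stackrel{\rm def}{=}c+c\ln\Big(1+\frac Kc\Big).$$

## 3. Bounds on the $K$-ary Error

We first identify the quantity that should replace $\lceil\rho_1/2\rceil$ in Equation (3). We then build one decoder that is reliable when $e_y$ is small and others that are useful when $e_y$ is large, and combine them. Finally we specialize to loss-based distances and to $\alpha$ vs. $\beta$ matrices.

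### 3.1 The Best Possible Denominator

For a set $S$ of classes, let $S_b^+$ and $S_b^-$ be its members with entries $+1$ and $-1$ in column $b$. Define

$$n(S)\stackrel{\rm def}{=}\sum_b\min\{|S_b^+|,|S_b^-|\}\qquad\text{and}\qquad\Delta\stackrel{\rm def}{=}\min_{|S|\ge2}\frac{n(S)}{|S|-1}.$$

The ratio $n(S)/|S|$ is the average radius used in list decoding (Blinovsky, 1986). For a distribution $w$ on the classes, let $m_b\le\mu_b$ be the weights of the two signs in column $b$, and let $t_b=m_b+\mu_b$. Note that $t_b\le1$ and $\sum_bt_b\le B_1$.

**Lemma 1** For any ECOC matrix:

(i) $\max\{\lceil\rho_1/2\rceil,\ B_1/(c-1)\}\le\Delta\le\rho_1$.

(ii) Every distribution $w$ satisfies $\sum_bm_b\ge\Delta(1-\|w\|_\infty)$.

(iii) For every decoder, whatever its cost, there are examples and classifier outputs with $\overline\varepsilon_K\ge\overline e/\Delta>0$.

**Proof** (i) Sets of size two give $\Delta\le\rho_1$. Fix $S$ of size $s\ge2$, and let $\mathbf h$ take the majority sign of $S$ in each column, so that $n(S)=\sum_{k\in S}e_k$. By Equation (2), at most one term is below $\lceil\rho_1/2\rceil$. This gives the first lower bound.

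Averaging Equation (2) over pairs gives $n(S)\ge sB_1/c$, which is at least $(s-1)B_1/(c-1)$ if $s\le c$. For $s>c$ we adapt the counting argument of Johnson (1962). Let $w$ be uniform on $S$, $\sigma=1-1/s$ and $\nu=\sum_bt_bm_b/B_1$. Counting separated pairs gives $\sum_bm_b\mu_b\ge\sigma\rho_1/2$. The Cauchy–Schwarz inequality and $\sum_bt_b^2\le B_1$ give $\sum_bm_b^2\ge\nu^2B_1$. Adding these,

$$\nu(1-\nu)\ge\frac\sigma c>\frac1c\Big(1-\frac1c\Big).$$

Hence $\nu>1/c$, and therefore $\nu(1-1/c)\ge\sigma/c$. It follows that $n(S)\ge sB_1\nu\ge(s-1)B_1/(c-1)$.

(ii) Let $S(\tau)=\{k:w_k>\tau\}$. A minimum of two integrals is at least the integral of the minimum, so

$$\sum_bm_b\ge\int_0^{\|w\|_\infty}n(S(\tau))\,d\tau\ge\Delta\int_0^{\|w\|_\infty}(|S(\tau)|-1)\,d\tau=\Delta(1-\|w\|_\infty).$$

(iii) Let $S$ attain $\Delta$. Take one example from each class of $S$, all with the majority vector as classifier output. Then $\overline\varepsilon_K\ge1-1/|S|=\overline e/\Delta$. □

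If all $B$ classifiers may be read, a randomized decoder with $\overline\varepsilon_K\le\overline e/\Delta$ follows from part (ii) and the characterization of surrogate losses by Gopalan et al. (2026). Our task is to approach this bound at cost $O(Q)$.

### 3.2 Bounds when Few Classifiers Err

A bound proportional to $\overline e$ leaves no room for a fixed probability of failure. The decoder below fails with probability proportional to

$$\xi\stackrel{\rm def}{=}2e_y/\rho_1,$$

however small $\xi$ is. It combines three known devices: sampling coordinates that certify a candidate (e.g., Jain et al., 2020), multiplicative weights for noisy search (Nowak, 2011, Price and Zhou, 2023), and a knockout tournament with increasingly long matches (Feige et al., 1994).

**Lemma 2** For each $\theta\in(0,1)$ there is a decoder of cost $O(Q)$, with a constant depending only on $\theta$, such that $\mathrm{err}(y,\mathbf h)\le\xi/4$ whenever $\xi\le1-\theta$.

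**Proof** A *probe from $w$* draws a class $j$ from $w$, selects a column, and evaluates it. Each non-zero column of row $j$ is selected with probability $1/B_1$, and with the remaining probability none is.

Let $A_{jk}$ be the number of non-zero columns of row $j$ that contradict $k$. Then

$$A_{jk}\le A_{kk}=e_k\qquad\text{and}\qquad A_{jk}+A_{kj}\ge\rho_1\quad(j\ne k).\tag{4}$$

A probe contradicts $k$ with probability $\sum_jw_jA_{jk}/B_1$. For $k=y$ this is at most $\xi/c$, whatever $w$ is.

Let $n=\lceil c\rceil$. If $K\le2n$, all classes enter the tournament described below. Otherwise put $\Lambda=2+\ln(K/n)$, so that $c\Lambda\le2Q$, and build two lists using independent random bits.

*First list.* Start with all classes. While more than $n$ remain, probe from the uniform distribution on them, and delete every contradicted class other than the drawn class $j$. If $s$ classes remain, Equation (4) shows that the expected number of deletions is at least $\binom s2\rho_1/(sB_1)=(s-1)/c$.

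If the process were never stopped, the number $s_t\ge1$ remaining after $t$ probes would thus satisfy $\mathbb E[s_t-1]\le K\exp(-t/c)$. By Markov's inequality, for every $\mathbf h$ the expected number of probes is at most

$$\sum_{t\ge0}\min\{1,(K/n)\exp(-t/c)\}\le1+c+c\ln(K/n)\le c\Lambda.$$

Each probe deletes $y$ with conditional probability at most $\xi/c$. So this list misses $y$ with probability at most $\Lambda\xi$.

*Second list.* Let $u=\sqrt{1-\theta}$, and let $N_k$ count the probes of this stage that have contradicted $k$. Make $T$ probes, each from the current distribution $w_k\propto u^{N_k}$. Then list the $n$ classes with the smallest counts.

Suppose $\xi\le1-\theta$. For $k\ne y$, Equations (2) and (4) give $A_{kk}\ge\rho_1/2$ and $A_{yk}\ge\rho_1/2$. If $w'$ is $w$ conditioned on $k\neq y$, then

$$\sum_{j,k}w_jw'_kA_{jk}=w_y\sum_kw'_kA_{yk}+(1-w_y)\sum_{j,k}w'_jw'_k\frac{A_{jk}+A_{kj}}2\ge\frac{\rho_1}2.$$

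Each probe therefore multiplies $Z=\sum_{k\ne y}u^{N_k}$ by at most $1-(1-u)/c$ in conditional expectation. Likewise, it multiplies $u^{-N_y}$ by at most $1+(1/u-1)\xi/c\le1+u(1-u)/c$. If the list misses $y$, then $Zu^{-N_y}\ge n$. By the Markov and Cauchy–Schwarz inequalities, this has probability at most

$$\sqrt{\mathbb E[Z]\,\mathbb E[u^{-N_y}]/n}\le\sqrt{K/n}\,\exp\big(-T(1-u)^2/(2c)\big).$$

A suitable $T=O(c\Lambda)$ makes this at most $1/(8\Lambda)$. Both lists then miss $y$ with probability at most $\xi/8$.

*Tournament.* The at most $2n$ candidates play a balanced knockout tournament. A match in round $i$ is decided by the majority of $\ell_i=2ai+3$ columns, drawn independently and uniformly from those separating the two players. Each column goes against $y$ with probability at most $\xi/2$. By the Chernoff bound, $y$ loses such a match with probability at most

$$\big(\xi(2-\xi)\big)^{\ell_i/2}\le2\xi(1-\theta^2)^{ai}.$$

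For a large enough integer $a$, depending only on $\theta$, these terms sum to at most $\xi/8$. The tournament uses at most $\sum_{i\ge1}2n\,2^{1-i}\ell_i=O(c)$ evaluations. □

### 3.3 Bounds when Many Classifiers Err

As $e_y$ approaches or exceeds $\rho_1/2$, pairwise matches stop being reliable. We turn to trees grown greedily with a concave criterion, as in Kearns and Mansour (1999). We condition until no further output is informative, as in correlation rounding (Raghavendra and Tan, 2012). The main difficulty is to avoid any dependence on $B$.

Let $(Y,H)$ be a random pair of a label and an output vector, and let $w$ be the distribution of $Y$. Define

$$T_{kb}\stackrel{\rm def}{=}\sum_{z=\pm1}\frac{\big(\Pr(H_b=z\mid Y=k)-\Pr(H_b=z)\big)^2}{\Pr(H_b=z\mid Y=k)+\Pr(H_b=z)},\qquad J_b\stackrel{\rm def}{=}\sum_k\min\{1,cw_k\}\,T_{kb},$$

where undefined terms are zero, and let $J=\max_bJ_b$. Our criterion is

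$$\Phi(w)\stackrel{\rm def}{=}\sum_k\phi(cw_k),\qquad\phi(v)=(1+v)\ln(1+v)-v\ln v.$$

**Lemma 3** We have $0\le\Phi(w)\le Q$. Replacing $w$ by the conditional distribution of $Y$ given $H_b$ decreases $\Phi$ by at least $J_b/2$ in expectation.

**Proof** The function $\phi$ is non-negative and $\phi''(v)=-1/(v(1+v))$. By concavity,

$$\Phi(w)\le K\phi(c/K)=K\ln(1+c/K)+c\ln(1+K/c)\le Q.$$

For fixed $v>0$, consider

$$\psi(x)=\phi(vx)+\frac{\min\{1,v\}}2\cdot\frac{(x-1)^2}{x+1}.$$

This function is concave on $x\ge0$, because

$$\psi''(x)=-\frac v{x(1+vx)}+\frac{4\min\{1,v\}}{(1+x)^3}\le\frac{\min\{1,v\}}{1+x}\Big(\frac4{(1+x)^2}-\frac1x\Big)\le0.$$

Take $v=cw_k$ and $x=\Pr(Y=k\mid H_b)/w_k$. Then $\mathbb E[x]=1$ and $\mathbb E[(x-1)^2/(x+1)]=T_{kb}$. Apply Jensen's inequality to $\psi$ and sum over $k$. □

The next lemma says that if no single classifier is informative, then either the label is predictable or the classifiers make many errors.

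**Lemma 4** Let $\overline e=\mathbb E[e_Y(H)]$.

(i) For every integer $r\ge1$,
$$1-\|w\|_\infty\le\frac{\overline e}\Delta+\frac3{2r}+2r^3J.$$

(ii) If $\|w\|_\infty\le1/10$, then $1-2\overline e/\rho_1\le41J$.

**Proof** Let $p$ and $p'$ be $\Pr(H_b=z\mid Y=k)$ and $\Pr(H_b=z)$, in either order. If $p\ge p'$, then $p-p'\le\sqrt{2pT_{kb}}$. So in all cases, for $0<\zeta\le1$,

$$(1-\zeta/2)\,p\le p'+T_{kb}/\zeta.\tag{5}$$

Call class $k$ *heavy* if $w_k\ge1/c$, and *light* otherwise. By the definition of $J$,

$$T_{kb}\le J\ \text{ for heavy }k,\qquad\sum_{k\text{ light}}w_kT_{kb}\le J/c.\tag{6}$$

(i) Put $\kappa=1/(2r)+r^3J$. We may assume $\kappa\le1$, since otherwise the claim is trivial. Draw $r^2$ independent classes from $w$. Let $\hat w$ be their empirical distribution, and let $\hat m_b$ be the corresponding value of $m_b$. Since $\mathbb E\|\hat w-w\|_2\le1/r$, Lemma 1(ii) gives

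$$\mathbb E\sum_b\hat m_b\ge\Delta(1-\|w\|_\infty-1/r).\tag{7}$$

Let $p_{kb}$ be the probability that column $b$ contradicts $k$ given $Y=k$, and let $p'_{kb}$ be its unconditional probability. The sum $\sum_k\hat w_kp'_{kb}$ is a convex combination of the $\hat w$-weights of the two signs, so it is at least $\hat m_b$. Equation (5) with $\zeta=1/r$ yields

$$\Big(1-\frac1{2r}\Big)\hat m_b\le\sum_k\hat w_kp_{kb}+r\sum_k\hat w_kT_{kb}.$$

If $\hat m_b>0$, then $\hat m_b\ge1/r^2$, and the heavy classes contribute at most $rJ\le r^3J\hat m_b$ to the last term. Hence, for every column,

$$(1-\kappa)\hat m_b\le\sum_k\hat w_kp_{kb}+r\,\mathbf 1[\hat m_b>0]\sum_{k\text{ light}}\hat w_kT_{kb}.$$

The last sum is an average over the $r^2$ draws. Given any one draw, the event $\hat m_b>0$ requires another draw with a non-zero entry in column $b$, which has probability at most $r^2t_b$. By Equation (6), the last term therefore has expectation at most $r^3t_bJ/c$.

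Now sum over $b$, and use Equation (7) and $\sum_bt_b/c\le\rho_1/2\le\Delta$. This gives

$$(1-\kappa)\,\Delta\,(1-\|w\|_\infty-1/r)\le\overline e+r^3J\Delta.$$

The left side is at least $\Delta(1-\|w\|_\infty-1/r-\kappa)$, which proves (i).

(ii) Represent the classes by consecutive arcs of lengths $w_k$ on a circle of length one. Draw a uniform point, and then a second point uniformly among those at distance more than $1/10$ from it. The two resulting classes are distinct, each has distribution $w$, and their joint probabilities are at most $\frac54w_jw_k$.

Column $b$ separates these classes with probability at most $2m_b$, since one of them must have the rarer sign. It also separates them with probability at most $\frac54\cdot2m_b\mu_b$. Therefore

$$\sum_bg_b\ge\rho_1/2,\qquad\text{where }g_b=m_b\min\{1,\tfrac54\mu_b\}.$$

Let $\lambda_b=\min\{1,\frac32\mu_b\}$, and let $\epsilon_b$ be the probability that column $b$ contradicts $Y$. We claim that

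$$g_b\le\lambda_b\big(\epsilon_b+15J(m_b+1/c)\big).\tag{8}$$

We may assume that $m_b>0$ and that $+1$ is the rarer sign. Let $a$ and $a'$ be the probabilities of $H_b=+1$ given $\mathbf M(Y,b)=+1$ and given $\mathbf M(Y,b)=-1$. Then $\epsilon_b=m_b(1-a)+\mu_ba'$.

Let $T_+$ and $T_-$ be the conditional means of $T_{Yb}$ on these two groups of classes. Both groups have weight at least $m_b$, so Equation (6) gives $m_bT_\pm\le J(m_b+1/c)$. Apply Equation (5) with $\zeta=1/6$, averaged over each group, to pass from $a$ to $\Pr(H_b=+1)$ and then to $a'$. This gives $\frac56a\le a'+6(T_++T_-)$, and so

$$m_ba'\ge\tfrac56m_ba-12J(m_b+1/c).$$

- If $\mu_b<2/3$, then $g_b=\frac56\lambda_bm_b$, and $\mu_b\ge m_b$ gives $\epsilon_b\ge\frac56m_b-12J(m_b+1/c)$.
- If $\mu_b\ge2/3$, then $\lambda_b=1$ and $g_b\le m_b$, and $\mu_b\ge\frac65m_b$ gives $\epsilon_b\ge m_b-15J(m_b+1/c)$.

This proves Equation (8). Sum it over $b$, using $\lambda_b\le1$, $\lambda_bm_b\le\frac65g_b$ and $\sum_b\lambda_b\le\frac32B_1$, to obtain

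$$(1-18J)\sum_bg_b\le\overline e+22.5\,J\rho_1/2.$$

This implies (ii) if $18J\le1$, and otherwise (ii) is trivial. □

The minimax principle (Yao, 1977) now removes the dependence on the distribution of $(Y,H)$.

**Lemma 5** For any ECOC matrix:

(i) For each integer $r\ge1$, some decoder makes at most $\lceil8r^4Q\rceil$ evaluations and has $\mathrm{err}(y,\mathbf h)\le e_y/\Delta+2/r$ for all $(y,\mathbf h)$.

(ii) For each $\theta\in(0,1)$, some decoder makes at most $164Q/\theta$ evaluations and outputs $y$ with probability at least $1/20$ whenever $\xi\le1-\theta$.

**Proof** There are finitely many pairs $(y,\mathbf h)$ and finitely many decision trees of a given depth. By the minimax theorem, it suffices to fix a distribution on the relevant pairs and find one tree that meets the requirement on average.

At each node, consider the conditional distribution of $(Y,H)$ and evaluate a column maximizing $J_b$. At each leaf, output a most probable class. By Lemma 3, the expected sum of $J$ over the internal nodes visited is at most $2Q$.

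(i) At some depth less than $\lceil8r^4Q\rceil$, the expected value of $J$ is at most $1/(4r^4)$. Cut the tree at that depth and average Lemma 4(i) over the leaves.

(ii) Stop as soon as $\|w\|_\infty>1/10$. Every conditional distribution is supported on pairs with $\xi\le1-\theta$, so Lemma 4(ii) gives $J\ge\theta/41$ at each internal node. The expected depth is thus at most $82Q/\theta$. With probability at least $1/2$ the tree stops within twice this depth, and its output is then correct with probability more than $1/10$. Cut all longer paths. □

### 3.4 Bounds for Sequential Decoding with General Matrix

Equation (3) can now be strengthened. The constants implicit in the theorem are absolute.

**Theorem 6** For any ECOC matrix:

(a) For each $\eta\in(0,1]$, there is a sequential decoder of cost $O(\eta^{-8}Q)$ such that, on every set of examples,
$$\overline\varepsilon_K\le(1+\eta)\frac{\overline e}\Delta.$$

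(b) There is a sequential decoder of cost $O\big(Q\log(1+\min\{c,\rho_1\})\big)$ such that, on every set of examples,
$$\overline\varepsilon_K\le\frac{\overline e}{\lceil\rho_1/2\rceil}.$$

**Proof** We prove both inequalities for each single pair $(y,\mathbf h)$. All subroutines use independent random bits.

(a) Put $r=\lceil24/\eta^2\rceil$, $\zeta=2/r$, $n=\lceil16c\ln(1/\zeta)/\eta\rceil$ and $\tau=n\eta\Delta/(4B_1)$. Since $\Delta\ge B_1/c$, we have $\tau\ge4\ln(1/\zeta)$. The decoder proceeds as follows.

1. Obtain a class $j$ from Lemma 2 with $\theta=1/2$.
2. Make $n$ probes from the distribution concentrated on $j$. If fewer than $\tau$ contradict $j$, output $j$.
3. Otherwise, output the result of Lemma 5(i) with parameter $r$.

Its cost is $O(\eta^{-8}Q)$. Let $v=e_y/\Delta$. We may assume $v<1/(1+\eta)$, as otherwise there is nothing to prove. Lemma 2 implies $\Pr(j\ne y)\le2\xi$ for every value of $\xi$, and $2\xi\le4v$ because $\Delta\le\rho_1$.

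If $j\ne y$, then $e_j\ge\rho_1-e_y\ge\Delta(1-v)\ge\eta\Delta/2$. The count in step 2 then has mean at least $2\tau$. By the Chernoff bound, $j$ is accepted with probability at most $\exp(-\tau/4)\le\zeta$. The conditional error probability is at most $v+2\zeta$.

If $j=y$, Markov's inequality shows that step 3 is reached with probability at most $\min\{1,4v/\eta\}$, and that step errs with probability at most $v+\zeta$. The conditional error probability is at most $v+4v\zeta/\eta$.

Since $\zeta\le\eta^2/12$, the two cases give

$$\mathrm{err}(y,\mathbf h)\le v+8v\zeta+4v\zeta/\eta\le(1+\eta)v.$$

(b) Obtain a class $j$ from Lemma 2 with $\theta=2^{-9}$. Let $I=\lceil\log_2\min\{8c^5,\rho_1\}\rceil$, and obtain a second class $j'$ by one of the following mutually exclusive options.

- For each $i$ with $10\le i\le I$, with probability $160\cdot2^{-i}$, use Lemma 5(ii) with $\theta=2^{-i}$.
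- With probability $c^{-4}$, use Lemma 5(i) with $r=\lceil4c\rceil$.
- With the remaining probability, set $j'=j$.

The specified probabilities sum to less than one. Each option contributes $O(Q)$ to the expected number of evaluations, which gives the stated cost.

If $j'=j$, output this class. Otherwise evaluate a uniformly random column separating the two, and output the one it does not contradict. Whenever $y\in\{j,j'\}$, this last step returns $y$ with probability at least $1-\xi/2$.

We may assume $\xi<1$, since otherwise $e_y\ge\lceil\rho_1/2\rceil$. If $\xi\le1-2^{-9}$, then

$$\mathrm{err}(y,\mathbf h)\le\frac\xi4+\frac\xi2=\frac{3e_y}{2\rho_1}\le\frac{e_y}{\lceil\rho_1/2\rceil}.$$

The last inequality holds because $\lceil\rho_1/2\rceil\le2\rho_1/3$ for $\rho_1\ge2$, while $\rho_1=1$ forces $e_y=0$.

It remains to treat $\delta=1-\xi<2^{-9}$. Note that $\delta\ge1/\rho_1$. We show that $\Pr(j'=y)\ge4\delta$.

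If $\delta>1/(8c^5)$, then $i=\lceil\log_2(1/\delta)\rceil$ lies between 10 and $I$, and $\xi\le1-2^{-i}$. That option is chosen and returns $y$ with probability at least $8\cdot2^{-i}\ge4\delta$.

If $\delta\le1/(8c^5)$, we use $e_y/\Delta\le1-1/c$, which follows from $e_y<B_1/c$ and Lemma 1(i). The decoder of Lemma 5(i) then succeeds with probability at least $1/(2c)$. It is chosen and returns $y$ with probability at least $1/(2c^5)\ge4\delta$.

The final output is therefore $y$ with probability at least $2\delta$. Since $\rho_1-2e_y\ge1$,

$$2\delta=\frac{2(\rho_1-2e_y)}{\rho_1}\ge\frac{\rho_1+1-2e_y}{\rho_1+1}\ge1-\frac{e_y}{\lceil\rho_1/2\rceil}.\qquad\square$$

By Lemma 1(iii), no decoder can improve part (a) by more than the factor $1+\eta$. By Lemma 1(i), part (a) implies

$$\overline\varepsilon_K\le(1+\eta)(c-1)\,\overline\varepsilon_b.\tag{9}$$

For even $\rho_1$, the corresponding factor in Equation (3) is $c$, so the improvement is strict once $\eta$ is small enough. For one-vs-rest, where $c=K$, the factor $K-1$ is known (see Beygelzimer et al., 2005). Part (b) also dispenses with the additional term that Klautau et al. incur for rows with unequal numbers of zeros.

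### 3.5 Bounds for Loss-Based Distances

For an arbitrary distance, Equation (1) cannot be retained with fewer than $B$ evaluations. With two classes, a 0/1 distance may encode the parity of the number of positive scores, and the bound then forces the decoder to compute this parity.

We therefore consider the *loss-based* distances $\sum_bL(f_b\mathbf M(k,b))$ of Allwein et al. (2000). The scores may range over $\mathbb R$ or over any set symmetric about zero, and infima are taken over that range. Equation (1) is informative only if $L$ is bounded below and $d_2>d_1$, so we assume both. Adding a constant to $L$ does not affect Equation (1), so we normalize $\inf L=0$. Let $L^*=\inf_z(L(z)+L(-z))/2$.

**Corollary 7** Suppose all rows have $B_1$ non-zero entries. For any such loss, there are sequential decoders with the costs in Theorem 6(a) and (b) that satisfy, respectively,

$$\overline\varepsilon_K\le(1+\eta)\frac{\overline D-d_1}{2L^*\Delta}\qquad\text{and}\qquad\overline\varepsilon_K\le\frac{\overline D-d_1}{2L^*\lceil\rho_1/2\rceil}\le\frac{\overline D-d_1}{d_2-d_1}.$$

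**Proof** We have $d_1=(B-B_1)L(0)$, so $\overline D-d_1$ is the average total loss on the non-zero entries of the correct row.

Take two rows separated by exactly $\rho_1$ columns. On those columns, give the first row the margins $z,-z,z,\ldots$ in turn. On the other columns, the losses of the non-zero entries of both rows can be made arbitrarily small. Optimizing over $z$ shows that $d_2-d_1\le2L^*\lceil\rho_1/2\rceil$. In particular, $L^*>0$.

We now use standard randomized rounding. When $f_b$ is first evaluated, set $h_b=+1$ with probability $L(-f_b)/(L(f_b)+L(-f_b))$, and $h_b=-1$ otherwise. A non-zero entry with margin $z$ is contradicted with probability at most $L(z)/(2L^*)$. The expected value of $\overline e$ is thus at most $(\overline D-d_1)/(2L^*)$, and Theorem 6 applies. □

For example, all-pairs with the hinge loss has $L^*=1$ and $d_2-d_1=1$. The second bound is then half of Equation (1), at cost $O(K)$.

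### 3.6 Bounds for $\alpha$ vs. $\beta$ Matrix

An $\alpha$ vs. $\beta$ matrix has one column for each way of opposing $\alpha$ classes to $\beta$ others. When such a matrix is sparse enough, $\Delta$ takes the largest value that Lemma 1 allows.

**Lemma 8** For an $\alpha$ vs. $\beta$ matrix, $c=(K-1)(1/\alpha+1/\beta)$. If $\alpha+\beta\le K/2+1$, then $\Delta=\rho_1$.

**Proof** A fraction $(\alpha+\beta)/K$ of each row is non-zero, and a fraction $2\alpha\beta/(K(K-1))$ of the columns separates each pair. This gives $c$.

Let $|S|=s\ge3$. Positive integers $p,p'$ satisfy $\min\{p,p'\}\ge pp'/(p+p'-1)$. Hence

$$n(S)\ge\sum_{\{j,k\}\subseteq S}\ \sum_{b\text{ separating }j,k}\frac1{1+n_b},$$

where $n_b$ counts the other members of $S$ with non-zero entries in column $b$. Over the $\rho_1$ columns separating $j$ and $k$, the mean of $n_b$ is $(s-2)(\alpha+\beta-2)/(K-2)\le(s-2)/2$. Jensen's inequality gives $n(S)\ge\binom s2\,2\rho_1/s=(s-1)\rho_1$. Sets of size two have $n(S)=\rho_1$. □

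Table 1 lists some consequences. Its first row uses Theorem 6(b) and recovers, up to a constant factor in cost, what elimination achieves. The second uses Equation (9), with $K$ a multiple of four and the constant column removed. The third uses Lemma 8, together with the fact that $\rho_1=\binom{K-2}{2\alpha-2}\binom{2\alpha-2}{\alpha-1}$ is even.

| Matrix | Factor in Equation (3) | Number $B$ of classifiers | New factor | New cost |
|---|---|---|---|---|
| all-pairs | $K-1$ | $\binom K2$ | $K-1$ | $O(K)$ |
| Hadamard | $4-4/K$ | $K-1$ | $(1+\eta)(3-4/K)$ | $O(\log K)$ |
| $\alpha$ vs. $\alpha$, $2\le\alpha\le K/4$ | $2(K-1)/\alpha$ | $\frac12\binom K\alpha\binom{K-\alpha}\alpha$ | $(1+\eta)(K-1)/\alpha$ | $O((K/\alpha)\log\alpha)$ |

Table 1: Factors multiplying $\overline\varepsilon_b$ in the bound on $\overline\varepsilon_K$, and numbers of evaluations, for fixed $\eta$.

## 4. Lower Bounds on the Number of Evaluations

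We first show that randomization is necessary.

**Lemma 9** A deterministic decoder that satisfies Equation (3) on every set of examples has cost at least $\rho_1-1$.

**Proof** Let $t=\lceil\rho_1/2\rceil-1$ and fix two classes. Answer the columns separating them alternately in favor of each, and answer the other columns so as to contradict neither. After at most $2t$ evaluations, each class has been contradicted at most $t$ times.

If the decoder has stopped, let $y$ be one of the two classes that it did not output, and complete $\mathbf h$ without further contradicting $y$. This example violates Equation (3). So the cost is at least $2t+1\ge\rho_1-1$. □

This cost is $K/2-1$ for a Hadamard matrix, and it is exponential in $K$ for the $K/4$ vs. $K/4$ matrix. Both parts of Theorem 6 need only $O(\log K)$ evaluations in these cases.

We next show that $Q$ has the right order. Any bound of the form $\overline\varepsilon_K\le C\overline e$, however large $C$ is, forces the decoder to be correct whenever $e_y=0$. The counting argument below resembles one used for explainable clustering by Dasgupta et al. (2020).

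**Theorem 10** For all large $K$ and all $2\le\gamma\le K/\ln^3K$, there is a matrix with $\gamma\le c\le3\gamma$ for which every decoder that is always correct when $e_y=0$ has cost $\Omega(Q)$.

**Proof** Let $B=K^3$. Choose the entries independently, equal to $+1$ and to $-1$ with probability $1/\gamma$ each, and zero otherwise. The expected number of non-zero entries in a row is $2B/\gamma$, and the expected number of columns separating a pair is $2B/\gamma^2\ge2K$. By the Chernoff bound, with probability tending to one all these numbers are within 10% of their means. In that case $\gamma\le c\le3\gamma$.

Let $R=K/\gamma\ge\ln^3K$ and $q=\lfloor\gamma\ln R/4\rfloor$. Fix $q$ distinct columns and their outputs. Each class independently escapes contradiction with probability $(1-1/\gamma)^q\ge R^{-1/2}$. Splitting the classes into two groups of size at least $K/3$, we see that fewer than two classes escape with probability at most $2\exp(-\gamma\sqrt R/3)$.

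The number of choices of columns and outputs is at most

$$(2B)^q\le\exp(\gamma\ln R\ln K)\le\exp(\gamma R^{1/3}\ln R).$$

By the union bound, for large $K$ there is a matrix with $\gamma\le c\le3\gamma$ for which any $q$ evaluations leave two classes uncontradicted.

Suppose a decoder stops after at most $q$ evaluations with positive probability. Fix a transcript and an output for which this happens. Some uncontradicted class $y$ differs from the output, and $\mathbf h$ can be completed so that $e_y=0$. The decoder errs on $(y,\mathbf h)$ with positive probability, contrary to the hypothesis. Its cost therefore exceeds $\gamma\ln R/4=\Omega(Q)$. □

The order $Q$ is also necessary for all-pairs. There $c=2(K-1)$ and each evaluation contradicts only one class, so $K-1$ evaluations are needed.

## 5. Conclusions

For every ECOC matrix, the best possible ratio of multiclass to binary error can be approached with $O(c\log(2+K/c))$ expected evaluations, regardless of the number of columns. This order is optimal in the worst case over matrices, throughout the range of Theorem 10. With at most a further factor $O(\log c)$, the bound of Klautau et al. holds exactly. This applies to their Hamming bound for all matrices, and to their general bound for all loss-based distances when the rows have equally many zeros.

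Our cost counts only classifier evaluations, and the constants are large and have not been optimized. The decoder of Lemma 2 is explicit. Those of Lemma 5 are solutions of finite games, and we do not claim that they can be constructed in polynomial time. We also leave open whether the logarithmic factor in Theorem 6(b) is needed.

## References

E. Allwein, R. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

A. Beygelzimer, J. Langford, and P. Ravikumar. Error-correcting tournaments. In *Algorithmic Learning Theory*, 2009. arXiv:0902.3176.

A. Beygelzimer, J. Langford, and B. Zadrozny. Weighted one-against-all. In *National Conference on Artificial Intelligence*, 2005.

V. Blinovsky. Bounds for codes in the case of list decoding of finite volume. *Problems of Information Transmission*, 22(1), 1986.

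S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. In *International Conference on Machine Learning*, 2020. arXiv:2002.12538.

T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2:263–286, 1995.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

P. Gopalan, M. Prabhakaran, and P. Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

V. Guruswami and A. Sahai. Multiclass learning, boosting, and error-correcting codes. In *Conference on Computational Learning Theory*, pages 145–155, 1999.

R. Jain, H. Klauck, S. Kundu, T. Lee, M. Santha, S. Sanyal, and J. Vihrovs. Quadratically tight relations for randomized query complexity. *Theory of Computing Systems*, 64, 2020.

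S. Jia, F. Navidi, V. Nagarajan, and R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357, 2024.

S. Johnson. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8(3), 1962.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1), 1999.

A. Klautau, N. Jevtić, and A. Orlitsky. On nearest-neighbor error-correcting output codes with application to all-pairs multiclass support vector machines. *Journal of Machine Learning Research*, 4:1–15, 2003.

U. Kreßel. Pairwise classification and support vector machines. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1999.

H. Nguyen, M. Khan, N. Kaegi, S.-S. Ho, J. Moore, L. Borys, and L. Lavalva. Ensemble learning using error correcting output codes: New classification error bounds. arXiv:2109.08967, 2021.

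R. Nowak. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 57(12), 2011.

S.-H. Park and J. Fürnkranz. Efficient decoding of ternary error-correcting output codes for multiclass classification. In *ECML PKDD*, 2009.

J. Platt, N. Cristianini, and J. Shawe-Taylor. Large margin DAGs for multiclass classification. In *Advances in Neural Information Processing Systems 12*, pages 547–553, 2000.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2310.18786.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Symposium on Discrete Algorithms*, 2012.

A. Yao. Probabilistic computations: Toward a unified measure of complexity. In *Symposium on Foundations of Computer Science*, 1977.
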